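# Degree versus Number of Lagrangian Relaxations in Integer Programming with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nonlinear Lagrangian relaxations are needed to close the duality gap of an integer program with $m$ constraints. The objective values and the slacks are integers of absolute value at most $B$, and each Lagrangian is a polynomial of degree at most $p$ in these quantities. Let $T$ be the worst-case number of relaxations, $N=m+1$, and $\rho=\min\{N,\,N\ln B/p\}$. A block reformulation gives $\ln T\le C(1+\rho)\ln^2(N\ln B)$ for every $p\ge2$. If $\ln B\ge CN\ln^2N$, then $\ln T\ge c(\rho/\ln N)^c-2$, already for linear 0-1 programs. Here $c$ and $C$ are absolute constants. For certificates whose coefficients, in slack coordinates, tolerate relative errors $1/\kappa$, where $\kappa\ge CN$ and $\ln B\ge C\ln N\ln\kappa$, the lower bound becomes linear in $\rho$ and matches the upper bound up to logarithmic factors. The main tool is an inequality, valid in every dimension $n\ge2$, between the sign patterns of a polynomial and the volume of its Newton polytope.

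**Key words:** integer programming, Newton polytope, nonlinear Lagrangian, $p$th power reformulation, strong duality

## 1. Introduction

Let $X$ be a finite set of integer points, let $m\ge1$, and consider the problem

$$(P)\qquad f^*=\min\{f(x)\mid g_i(x)\le b_i,\ i=1,\dots,m,\ \ x\in X\}.$$

Put $N=m+1$ and $y(x)=(f(x),g_1(x)-b_1,\dots,g_m(x)-b_m)$, with coordinates numbered from $0$ to $m$.

ASSUMPTION 1. *Problem $(P)$ is feasible, $B\ge3$ is an integer, and $y(x)\in Y=\mathbb Z^N\cap[-B,B]^N$ for all $x\in X$.*

We write $L=\ln B$, so that $y(x)$ has about $NL$ bits. Every polynomial $F$ on $\mathbb R^N$ defines a relaxation

$$d(F)=\min_{x\in X}F(y(x)).\tag{1}$$

The best lower bound on $f^*$ that follows from a family $\mathcal F$ of relaxations is

$$\min\{y_0\mid y\in Y,\ \ y_1,\dots,y_m\le0,\ \ F(y)\ge d(F)\text{ for all }F\in\mathcal F\}.\tag{2}$$

We say that $\mathcal F$ *closes the duality gap* if (2) equals $f^*$. This is the image space view of duality, see Giannessi (1984) and Rubinov and Yang (2003). For the classical Lagrangian, (2) is the usual dual bound rounded up, provided that bound is at least $-B$.

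Li and White (2000) applied $p$th powers to integer programs. Li and Sun (2006) showed that, for positive $g_i$ and $b_i$, it is enough to transform the constraints, which corresponds to

$$F(y)=y_0+\sum_{i=1}^m\lambda_i\big((y_i+b_i)^p-b_i^p\big),\qquad\lambda\ge0.\tag{3}$$

They proved that dual search then succeeds for large $p$, whatever the number of constraints, and that the gap tends to zero. The exponent, however, may have to be exponential in the length of the data.

EXAMPLE 1. Let $m=1$ and let $y(X)$ consist of $(1,-1)$, $(-2,1)$ and $(1,-B)$. Then $f^*=1$, and positivity of $g_1$ forces $b_1>B$. If $p\le B\ln2$, every function (3) satisfies

$$d(F)\le\tfrac23F(1,-1)+\tfrac13F(-2,1)\le\lambda_1b_1^p\big(\tfrac23e^{-p/b_1}+\tfrac13e^{p/b_1}-1\big)\le0=F(0,0).$$

Hence no family of such relaxations closes the gap.

It is natural to ask how far the degree can be lowered if arbitrary polynomials and several relaxations are allowed. Two answers can be read off from the literature. The ellipsoid coverings of Eisenbrand, Hähnle and Niemeier (2011) give degree two with $(O(\sqrt N L))^N$ relaxations. The rational approximations of Newman (1964), as used by Beigel, Reingold and Spielman (1995), give one relaxation of degree $O(NL\ln N)$.

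The closest lower bounds also concern these two extremes. Eisenbrand et al. proved a bound of order $L^{N-1}$ for axis-parallel ellipsoids in fixed dimension, and a volume bound for general ellipsoids. Sherstov (2013, 2018) bounded the degree of a single polynomial that represents a conjunction in sign. None of these results excludes that polynomially many relaxations of moderate degree could handle any number of constraints.

We show that, when the number of constraints grows, the governing quantity is

$$\rho=\min\{N,\ NL/p\}.$$

Let $T$ be the worst-case number of relaxations of degree at most $p$ needed to close the gap. Our results are as follows.

- A block reformulation gives $\ln T\le C(1+\rho)\ln^2(NL)$ for all $p\ge2$ (Theorem 1).
- If $L\ge CN\ln^2N$, then $\ln T\ge c(\rho/\ln N)^c-2$, with no restriction on the polynomials (Theorem 3).
- For certificates that tolerate relative errors $1/\kappa$ in their coefficients, with $\kappa\ge CN$ and $L\ge C\ln N\ln\kappa$, the lower bound improves to $c\rho/(\ln N\ln\kappa)-2$ (Theorem 4). For such certificates and $L\le p\le NL$, the product $p(1+\ln T)$ therefore equals $NL$ up to powers of $\ln(NL\kappa)$.

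Thus, for data of polynomial length $L\ge CN\ln^2N$, quasi-polynomially many relaxations suffice exactly when the degree is at least $NL$ divided by a polylogarithmic factor. The lower bounds concern polynomials in $y(x)$. They do not apply to nonsmooth exact penalties such as those of Feizollahi, Ahmed and Sun (2017).

Section 2 restates the question in slack coordinates and gives the hard instance. Section 3 presents the block reformulation. Section 4 proves two lemmas on convex functions, and Section 5 proves the inequality on sign patterns. The lower bounds follow in Section 6, and Section 7 records what remains open. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. Polynomial Certificates

In this section we reduce the closing of the gap to a covering problem. Introduce the slack coordinates

$$z_0=f^*-y_0-\tfrac12,\qquad z_i=\tfrac12-y_i,\quad i=1,\dots,m.\tag{4}$$

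In these coordinates let $E$ be the set $y(X)$, and let $R$ be the set of points of $Y$ with $z>0$. Every point of $E$ has a negative coordinate.

A *certificate* is a finite family of polynomials $q(z)$ such that every member is nonpositive on $E$ and, at each point of $R$, some member is positive. The substitutions $q=d(F)-F$ and $F=-q$ show that certificates correspond to families that close the gap. Let $T(m,B,p)$ be the least integer such that every problem satisfying Assumption 1 has a certificate with at most that many members, all of degree at most $p$.

This number also bounds adaptive dual search from below. Suppose that a deterministic algorithm learns about $(P)$ only through the vectors $y(x)$ of minimizers in (1). If its relaxations do not close the gap, we may add to $X$ a point whose image is an uncovered point of $R$. All answers remain valid, but the optimal value changes.

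For $q=\sum c_\alpha z^\alpha$ put $q^+=\sum|c_\alpha|z^\alpha$. A certificate is *$\kappa$-stable* if it remains a certificate when each coefficient is multiplied by an arbitrary factor in $[1-1/\kappa,1+1/\kappa]$. Equivalently,

$$q(z)\le-q^+(|z|)/\kappa\quad\text{for all }z\in E\text{ and all members }q,\tag{5}$$

$$q(z)>q^+(z)/\kappa\quad\text{for each }z\in R\text{ and some member }q.\tag{6}$$

Let $T_\kappa(m,B,p)\ge T(m,B,p)$ be the corresponding number for $\kappa$-stable certificates.

Both lower bounds use the following instance.

LEMMA 1. *Let $B\ge4(N+1)^2$. There are an integer $M\ge\sqrt B$ and a problem satisfying Assumption 1, with affine $f,g_i$ and with $X$ a full 0-1 cube of dimension $O(NL)$, such that the following holds. A point of $(\mathbb Z+\frac12)^N\cap(-M,M)^N$ belongs to $R$ if it is positive, and to $E$ otherwise.*

*Proof.* Let $M$ be the largest power of two with $(N+1)M\le B$. Take binary variables $\sigma_i$ and $x_{ik}$, and put

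$$a_i=1-M+M\sigma_i+\sum_{k=0}^{\log_2M}2^kx_{ik}\quad(0\le i\le m),\qquad \omega=\sum_{i=0}^m\sigma_i-1.$$

Let $f=a_0+M\omega$, $g_1=a_1-M\omega$, $g_i=a_i$ for $i\ge2$, and $b=0$. All values are bounded in absolute value by $(N+1)M$.

If $\omega\ge1$, then $f\ge1$. If $\omega=-1$, then $g_1\ge1$. If $\omega=0$, then some coordinate of $y$ is at least one, and every integer point of $[1-M,M]^N$ with this property occurs. Hence $f^*=1$, and the claim follows from (4). □

## 3. Block Reformulation

Newman's functions test the sign of each slack, but clearing all their denominators multiplies the degree by $N$. In this section we clear denominators only within blocks. Each relaxation guesses the value of every block denominator and checks the guess with a quadratic term, in the manner of the guess-and-check simulations of circuit complexity.

THEOREM 1. *For $p\ge2$ and $\kappa\ge CN$,*

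$$\ln T(m,B,p)\le\ln T_\kappa(m,B,p)\le C(1+\rho)\ln^2(NL).$$

*Proof.* Let $D=\lceil\log_2(4B+2)\rceil$ and $a=\lceil\log_9(16N)\rceil$, and define

$$\nu(t)=\prod_{j=0}^D(1+2^{1-j}t),\qquad\varphi(t)=\nu(-t)^{2a},\qquad\psi(t)=\varphi(t)+\varphi(-t).$$

The polynomial $\psi$ is even, has nonnegative coefficients, and is at least two. For $t>0$ every factor of $|\nu(-t)|/\nu(t)$ is at most one. For $\frac12\le t\le2B+1$ one factor is at most $\frac13$. Hence

$$\varphi/\psi\le\frac1{16N}\ \text{ on }[\tfrac12,2B+1],\qquad\varphi/\psi\ge\frac12\ \text{ on }(-\infty,0).\tag{7}$$

Let $1\le r\le N$, and split the coordinates into blocks $J_1,\dots,J_r$ of size at most $\lceil N/r\rceil$. For positive numbers $\mu_1,\dots,\mu_r$ put

$$P_k=\frac1{\mu_k}\prod_{i\in J_k}\psi(z_i),\qquad F_\mu=\sum_{k=1}^r\Big[(P_k-1)^2+P_k\sum_{i\in J_k}\frac{\varphi(z_i)}{\psi(z_i)}\Big].$$

Then $F_\mu$ is a polynomial of degree at most $C_1(N/r)L\ln N$, with $C_1$ absolute.

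If $z_i<0$ for some $i\in J_k$, then $F_\mu\ge(P_k-1)^2+P_k/2\ge7/16$. If $z\in R$, choose each $\mu_k$ to be an integer power of $\gamma=1+1/(4\sqrt r)$ such that $1\le P_k(z)\le\gamma$. By (7), $F_\mu(z)\le1/16+5/64<1/4$. On $R$ the logarithm of a block product lies between $0$ and $CNL^2\ln N$, so at most $(NL)^C$ values of each $\mu_k$ are needed. The polynomials $q=1/3-F_\mu$ therefore form a certificate with at most $(NL)^{Cr}$ members.

Since $\varphi^+(|t|)\le\psi(t)$, we have

$$q^+(|z|)\le\tfrac13+\sum_k\big[(P_k+1)^2+|J_k|P_k\big]\le CN(1+F_\mu(z)).$$

Together with the two estimates for $F_\mu$, this gives (5) and (6) for $\kappa\ge CN$.

Take $r=\lceil C_1NL\ln N/p\rceil$ if this number is at most $N$. Otherwise use the quadratics $F_\mu=\sum_i(z_i/\mu_i-1)^2$, as in Eisenbrand et al. (2011), with the $\mu_i$ integer powers of $1+1/(4\sqrt N)$. They satisfy the same three estimates, and $(NL)^{CN}$ of them suffice. In both cases the asserted bound follows. □

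The same polynomials solve $(P)$. Replace $f^*$ in (4) by an integer trial level in $[-B,B+1]$. Some relaxation has value below $1/3$ exactly when there is a feasible point below that level, and its minimizer is then such a point. Bisection on the level takes $O(L)$ rounds.

## 4. Approximate Subdifferentials

In this section we prove two lemmas that limit how often a convex function can be strongly curved in many directions at once.

We use three standard inequalities, see Artstein-Avidan, Giannopoulos and Milman (2015). Let $K,D\subset\mathbb R^n$ be convex bodies with $D=-D$, let $D^\circ$ be the polar of $D$, and let $W$ be a subspace. The Bourgain–Milman and Santaló inequalities state that

$$c^n/n!\le\operatorname{vol}D\cdot\operatorname{vol}D^\circ\le C^n/n!.\tag{8}$$

The Rogers–Shephard inequalities give

$$\operatorname{vol}(K-K)\le4^n\operatorname{vol}K,\qquad\operatorname{vol}(\operatorname{proj}_WD)\cdot\operatorname{vol}(D\cap W^\perp)\le2^n\operatorname{vol}D.\tag{9}$$

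Let $h$ be a Lipschitz convex function on $\mathbb R^n$, with conjugate $h^*$. Define

$$\delta_u(\xi)=h(u)+h^*(\xi)-\xi\cdot u,\qquad K(u,s)=\{\xi\mid\delta_u(\xi)\le s\},\quad s>0.$$

The function $\delta_u$ is convex with minimum zero, and $K(u,s)$ is the $s$-subdifferential of $h$ at $u$.

Suppose that the domain of $h^*$ has an interior point. Then $K(u,s)$ is a convex body, and its width

$$\|v\|_{u,s}=\max\{(\xi-\xi')\cdot v\mid\xi,\xi'\in K(u,s)\}$$

is a norm with unit ball $(K(u,s)-K(u,s))^\circ$. Put

$$U(u,s)=\{u'\mid\|u'-u\|_{u,s}\le s/2\}.$$

Let $\lambda_1(u,s)\le\dots\le\lambda_n(u,s)$ be the successive minima of $\mathbb Z^n$ in this norm. Minkowski's theorem, (8) and (9) show that

$$\lambda_1(u,s)\ge\tfrac12\quad\Longrightarrow\quad\operatorname{vol}U(u,s)\le(2s)^n,\quad\operatorname{vol}K(u,s)\ge c^n/n!.\tag{10}$$

Let $\delta_u(\xi_0)=0$. By convexity, $K(u,js)-\xi_0\subseteq j(K(u,s)-\xi_0)$ for $j\ge1$. Hence, for $u'\in U(u,s)$,

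$$|(\xi-\xi_0)\cdot(u'-u)|\le\tfrac12\max\{s,\delta_u(\xi)\}.$$

Moreover,

$$\delta_{u'}(\xi)=\delta_u(\xi)-(\xi-\xi_0)\cdot(u'-u)+\delta_{u'}(\xi_0).$$

Taking for $\xi$ a zero of $\delta_{u'}$ gives $0\le\delta_{u'}(\xi_0)\le s/2$. It follows that $\delta_{u'}\ge\delta_u/2$ outside $K(u,s)$, and that

$$K(u,s)\subseteq K(u',2s),\qquad K(u',s)\subseteq K(u,2s).\tag{11}$$

In particular, the norms at $u$ and $u'$ agree within a factor two.

If a monomial satisfies $ae^{\alpha\cdot v}\le e^{h(v)}$ for all $v$, where $a>0$, then $h^*(\alpha)\le-\ln a$. Therefore

$$ae^{\alpha\cdot u'}\le e^{h(u')-\delta_u(\alpha)/2}\quad\text{if }u'\in U(u,s)\text{ and }\alpha\notin K(u,s).\tag{12}$$

The first lemma is a functional form of the cap covering argument of Ewald, Larman and Rogers (1970).

LEMMA 2. *Let $h$ be as above, $s>0$ and $G\subseteq\mathbb R^n$. There are countably many points $u_j\in G$ such that the sets $U(u_j,s)$ cover $G$ and*

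$$\sum_j\operatorname{vol}K(u_j,s)\le C^n\operatorname{vol}\bigcup_jK(u_j,2s).$$

*Proof.* Choose a maximal family of points $u_j\in G$ for which the balls $V_j=\{u\mid\|u-u_j\|_{u_j,s}\le s/10\}$ are disjoint. The corresponding ball about any $u\in G$ meets some $V_j$. Comparing norms at a common point gives $\|u-u_j\|_{u_j,s}\le s/10+4s/10$, so $u\in U(u_j,s)$.

By (8) and (9), $\operatorname{vol}V_j\cdot\operatorname{vol}K(u_j,s)\ge(cs)^n/n!$. Using (11), we obtain

$$\operatorname{vol}K(u_j,s)\le n!\,(C/s)^n\int_{V_j}(\operatorname{vol}K(u,s))^2\,du.\tag{13}$$

For $\xi$ interior to the domain of $h^*$, put

$$D_\xi=\{\eta\mid h^*(\xi+\eta)+h^*(\xi-\eta)-2h^*(\xi)\le2s\},\qquad S_\xi=\{u\mid\delta_u(\xi)\le s\}.$$

If $u\in S_\xi$ and $\eta\in D_\xi$, then $\delta_u(\xi+\eta)-\delta_u(\xi)\in[-s,3s]$. Subtracting this expression for two points of $S_\xi$ gives $S_\xi-S_\xi\subseteq4sD_\xi^\circ$. By (8), $\operatorname{vol}S_\xi\cdot\operatorname{vol}D_\xi\le(Cs)^n/n!$.

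Write a pair of points of $K(u,s)$ as $\xi\pm\eta$. Then $\eta\in D_\xi$ and $u\in S_\xi$. If $u\in V_j$, then also $\xi\in Z:=\bigcup_jK(u_j,2s)$. Fubini's theorem now bounds the sum of the integrals in (13) by $2^n(Cs)^n\operatorname{vol}Z/n!$. □

The second lemma shows that a bound on the $\ell_1$ norm of the gradient is shared among the coordinates. Its proof uses the change of variables that underlies Steiner formulas for convex functions.

For $I\subseteq\{0,\dots,m\}$ write $u=(v,w)$ with $v=u_I$. Let $K_I(u,s)$ be the $s$-subdifferential of $h(\cdot,w)$ at $v$.

LEMMA 3. *Let $h$ be smooth and convex on $\mathbb R^N$ with $\|\nabla h\|_1\le p$. Let $u$ have density $\phi$ proportional to $\exp(-\|u-\bar u\|_1/\ell)$. Let $1\le r\le N$, and let $s,t>0$ satisfy*

$$t\le N\ell/p,\qquad st\le r\ell^2.\tag{14}$$

*For each $r$-element set $I$, let $G_I\subseteq\mathbb R^N$ be a Borel set such that*

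$$\operatorname{vol}\{v\in Q\mid(v,w)\in G_I\}\le\Gamma\operatorname{vol}\bigcup_{v\in Q}K_I((v,w),2s)\tag{15}$$

*for all $w$ and all closed axis-parallel cubes $Q\subset\mathbb R^I$ of side $\ell$. Then the average of $\Pr(u\in G_I)$ over $I$ is at most $\Gamma(C/t)^r$.*

*Proof.* Let $H$ be the Hessian of $h$, with principal submatrices $H_I$. Fix $I$, $w$ and a cube $Q$ with centre $v_0$. Given $v\in Q$ and $\xi\in K_I((v,w),2s)$, there is a unique $v'$ with

$$v'+t\nabla_Ih(v',w)=v_0+t\xi.$$

Adding the two subgradient inequalities gives $(\nabla_Ih(v',w)-\xi)\cdot(v'-v)\ge-2s$. Hence

$$\|v'-v_0\|_2^2\le2st+\|v'-v_0\|_2\|v-v_0\|_2,$$

and (14) yields $\|v'-v_0\|_2\le2\ell\sqrt r$. The volume of the union in (15) is therefore at most

$$t^{-r}\int_{\|v'-v_0\|_2\le2\ell\sqrt r}\det(\mathrm{Id}+tH_I(v',w))\,dv'.$$

For $v\in Q$ and $v'$ in this ball, $\phi(v,w)\le e^{3r}\phi(v',w)$. When $Q$ runs through a grid, each $v'$ lies in at most $C^r$ of the balls. Summing over $Q$ and integrating over $w$ gives

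$$\Pr(u\in G_I)\le\Gamma(C/t)^r\,\mathbb E\det(\mathrm{Id}+tH_I).$$

Expand the determinant in principal minors, which are nonnegative. A fixed set $J$ lies in a random $I$ with probability at most $(r/N)^{|J|}$. So the average over $I$ of the determinant is at most $\det(\mathrm{Id}+\tau H)$, where $\tau=tr/N$. Finally, $u\mapsto u+\tau\nabla h(u)$ is injective, and hence

$$1\ge\int\phi(u+\tau\nabla h(u))\det(\mathrm{Id}+\tau H)\,du\ge e^{-\tau p/\ell}\,\mathbb E\det(\mathrm{Id}+\tau H).$$

Since $\tau p/\ell\le r$, the lemma follows. □

## 5. Sign Patterns and the Newton Polytope

In this section $q$ is a real Laurent polynomial in $n\ge2$ variables, and $\Delta(q)$ is the convex hull of its exponents. With products and exponentials of vectors taken coordinatewise, define

$$\Omega(q)=\Big\{u\in\mathbb R^n\ \Big|\ \prod_{\varepsilon\in\{\pm1\}^n}q(\varepsilon e^u)<0\Big\}.$$

This set contains every $u$ such that $q$ is positive at $e^u$ and negative at all its reflections. Multiplying $q$ by a monomial does not change $\Omega(q)$. A monomial substitution from $GL_n(\mathbb Z)$ permutes the sign vectors, and so preserves the volumes of $\Omega(q)$ and $\Delta(q)$.

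LEMMA 4. (i) *If $\Delta(q)$ has empty interior, then $\Omega(q)=\emptyset$.*

(ii) *If $n=2$, then $\operatorname{vol}\Omega(q)\le\pi^2\operatorname{vol}\Delta(q)$.*

*Proof.* (i) There are a primitive $v\in\mathbb Z^n$ and an integer $k$ with $\alpha\cdot v=k$ for all exponents $\alpha$. The sign change $((-1)^{v_i})_i$ is nontrivial and multiplies $q$ by $(-1)^k$. It groups the factors into an even number $2^{n-1}$ of pairs, so their product is nonnegative.

(ii) Passare and Rullgård (2004) proved that the set of $u\in\mathbb R^2$ for which $q$ has a zero on the torus $|z_1|=e^{u_1}$, $|z_2|=e^{u_2}$ has area at most $\pi^2\operatorname{vol}\Delta(q)$. For any other $u$, the two functions $q(\cdot,\pm e^{u_2})$ have the same winding number $k$ along $|z_1|=e^{u_1}$. Their coefficients are real, so each changes its argument by $k\pi$ along the upper half circle. The product of the four real values therefore has sign $(-1)^{2k}$. □

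We also need to know that $q$ is seldom much smaller than $q^+$.

LEMMA 5. *Let $q\neq0$ be a polynomial of degree at most $p$, where $p\ge1$, and let $0<\theta<1$. In every axis-parallel cube of side $1/n$,*

$$|q(e^u)|\ge(\theta/(np))^{Cp}\,q^+(e^u)$$

*outside a set of relative volume at most $\theta$.*

*Proof.* After scaling the variables, the cube is $[0,1/n]^n$. Put $Q=[1,e^{1/n}]^n$ and $\mu=\max_Q|q|$. By Markov's inequality, derivatives of order $j$ are bounded on $Q$ by $(2np^2)^j\mu$. Taylor expansion at $(1,\dots,1)$ then bounds $|q|$ on the unit polydisc by $e(2np)^{2p}\mu$, and Cauchy's estimate gives the same bound for the coefficients. There are at most $(n+1)^p$ monomials, so $q^+\le(np)^{Cp}\mu$ on $Q$.

The inequality of Brudnyi and Ganzburg (1973) gives $\mu\le(4n\operatorname{vol}Q/\operatorname{vol}S)^p\sup_S|q|$ for every $S\subseteq Q$ of positive volume. The Jacobian of $u\mapsto e^u$ lies between $1$ and $e$ on the cube, and the claim follows. □

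THEOREM 2. *Every real Laurent polynomial $q$ in $n\ge2$ variables satisfies*

$$\operatorname{vol}\Omega(q)\le n^{Cn}\operatorname{vol}\Delta(q).$$

*Proof.* Fix $r\ge2$. Consider all $q$ in $n$ variables, $2\le n\le r$, such that $\Delta(q)$ has interior and either $n=2$ or there are $n$ independent integer vectors along which $\Delta(q)$ has width at most $w$. Let $A(w)$ be the supremum of $\operatorname{vol}\Omega(q)/\operatorname{vol}\Delta(q)$ over these $q$. The function $A$ is nondecreasing, and we must show that $A(w)\le r^{Cr}$ for all $w$.

*Step 1. Choice of scale.* Take such a $q=\sum c_\alpha z^\alpha$ with $n\ge3$, and apply Section 4 to

$$h(u)=\max_\alpha(\ln|c_\alpha|+\alpha\cdot u).$$

Then $K(u,s)\subseteq\Delta(q)$, with equality for large $s$. Let $s_0$ be a power of two between $r^{C_0}$ and $2r^{C_0}$, where $C_0$ is a large absolute constant. For each $u$, let $s(u)$ be the least power of two $s\ge s_0$ such that

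$$\lambda_1(u,s)\ge\tfrac12,\qquad\lambda_n(u,s)\le s^{3/4}.\tag{16}$$

Fix $u$, and write $s=s(u)$, $K=K(u,s)$ and $U=U(u,s)$. If $s=s_0$, then (10) gives

$$\operatorname{vol}U\le r^{Cr}\operatorname{vol}K.\tag{17}$$

In Steps 2 and 3 we assume $s>s_0$.

*Step 2. Truncation.* Let $\tilde q$ consist of the terms of $q$ with exponents in $K$. We claim that

$$\operatorname{vol}(\Omega(q)\cap U)\le\operatorname{vol}(\Omega(\tilde q)\cap U)+s^{-1}\operatorname{vol}K.\tag{18}$$

A lattice has a basis of vectors of norm at most $n\lambda_n$ (Cassels (1959)). After a monomial substitution, we may thus assume that $K$ has width at most $ns^{3/4}\le s/2$ along every coordinate. For $j\ge2$, the body $K(u,js)$ then contains at most $(js)^n$ integer points. By (12), for $u'\in U$ and all $\varepsilon$,

$$|(q-\tilde q)(\varepsilon e^{u'})|\le e^{h(u')}\sum_{j\ge2}(js)^ne^{-(j-1)s/2}\le e^{h(u')-s/4}.\tag{19}$$

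Also by (12), a largest term of $q$ at $u'$ belongs to $\tilde q$, so $\tilde q^+(e^{u'})\ge e^{h(u')}$.

Up to a monomial factor, $\tilde q$ is a polynomial of degree at most $n^2s^{3/4}$. Apply Lemma 5 with $\theta=\exp(-s^{1/8})$ to its $2^n$ reflections, on every cube of a grid of mesh $1/n$ that meets $U$. These cubes lie in the twofold dilate of $U$ about $u$. By (10), the exceptional sets have total volume at most $(8s)^n\theta\le s^{-1}\operatorname{vol}K$. Outside them,

$$|\tilde q(\varepsilon e^{u'})|\ge\exp\big(h(u')-Cn^2s^{7/8}\big).$$

This exceeds (19), so $q$ and $\tilde q$ have the same signs there. Thus (18) holds.

*Step 3. Slicing.* If $\lambda_1(u,s)<1$, the integer points of $K$ lie in a hyperplane, and $\Omega(\tilde q)$ is empty by Lemma 4. Otherwise $\lambda_1(u,s/2)\ge\frac12$, and the minimality of $s$ gives

$$w\ge\lambda_n(u,s)\ge\lambda_n(u,s/2)>(s/2)^{3/4}>s^{2/3}.\tag{20}$$

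We show that in this case

$$\operatorname{vol}(\Omega(\tilde q)\cap U)\le8^ns^{-1/4}A(s^{2/3})\operatorname{vol}K.\tag{21}$$

Measure distances in $\|\cdot\|_{u,s}$. Start with $W=\{0\}$. As long as some integer vector has positive distance less than $s^{2/3}/n$ from $W$, adjoin it to $W$. Reducing each adjoined vector modulo the earlier ones, we see that $W$ is spanned by integer vectors of norm at most $s^{2/3}$. By (20), $W\ne\mathbb R^n$.

If $\dim W<2$, adjoin a shortest nonzero vector of the quotient lattice, once or twice, until $\dim W=2$. Each such step at most halves the minimum of the quotient lattice. Indeed, if $b$ is shortest and $v\notin\mathbb Rb$ is a lattice vector, then rounding $t$ to an integer shows that $\|v-tb\|\ge\|b\|/2$.

After a monomial substitution, $W=\mathbb R^{n-j}\times\{0\}$ with $1\le j\le n-2$. Let $D\subset\mathbb R^j$ be the unit ball of the quotient norm. The quotient lattice has minimum at least $s^{2/3}/(4n)$, so Minkowski's theorem gives

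$$\operatorname{vol}D\le(8ns^{-2/3})^j.$$

The polar of $D$ is $(K-K)\cap W^\perp$. By (8) and (9), the projection $K'$ of $K$ onto $W$ satisfies

$$\operatorname{vol}K'\le8^n(Cj)^j\operatorname{vol}D\cdot\operatorname{vol}K.$$

Fix the absolute values of the last $j$ variables. Their $2^j$ choices of sign turn $\tilde q$ into $2^j$ Laurent polynomials in $n-j$ variables, with exponents in $K'$. The corresponding slice of $\Omega(\tilde q)$ is covered by the sets $\Omega$ of these polynomials. By the construction of $W$, each of those sets has volume at most $A(s^{2/3})\operatorname{vol}K'$. The projection of $U$ onto the last $j$ coordinates has volume $(s/2)^j\operatorname{vol}D$. Consequently,

$$\operatorname{vol}(\Omega(\tilde q)\cap U)\le8^n(Cn^3s^{-1/3})^jA(s^{2/3})\operatorname{vol}K.$$

Since $j\ge1$ and $s>s_0$, this proves (21).

*Step 4. Summation.* For each power of two $s$, apply Lemma 2 to $\{u\mid s(u)=s\}$. Combining (17), (18), (21) and Lemma 4(ii), we obtain

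$$A(w)\le r^{Cr}+C^r\sum_ss^{-1/4}A(s^{2/3}).\tag{22}$$

The sum is over powers of two $s>s_0$ with $(s/2)^{3/4}<w$. For such $s$ we have $s^{2/3}\le w^{9/10}$. Hence

$$A(2)\le r^{Cr},\qquad A(w)\le r^{Cr}+C^rA(w^{9/10}).$$

It follows that $A$ is finite. Moreover, for any absolute constant $C_2$, $O(\ln r)$ iterations give $A(C_2^r)\le r^{Cr}$. Choose $C_2$ so large that the terms of (22) with $s^{2/3}>C_2^r$ have coefficients of total size at most $\frac12$. Then

$$A(w)\le r^{Cr}+C^rA(C_2^r)+\tfrac12A(w),$$

and the theorem follows. □

The order of the constant cannot be improved beyond the value of $C$. For $q=z_1+\dots+z_n-1$ we have $\operatorname{vol}\Delta(q)=1/n!$. The set $\Omega(q)$ contains $\ln z$ whenever $z_1,\dots,z_{n-1}\in[\frac1{4n},\frac1{2n}]$ and $0<q(z)<\frac1{2n}$, so its volume is at least $c^n$.

## 6. Lower Bounds on the Number of Relaxations

In this section we show that one member of a certificate can cover only a small part of $R$. We use the instance of Lemma 1, and we assume $L\ge C\ln N$ throughout.

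Let $u$ have the distribution of Lemma 3 with

$$\bar u=(3L/8,\dots,3L/8),\qquad\ell=\frac L{8\ln(4N)}.$$

With probability at least $3/4$, $u$ lies in the box $\mathcal B=(L/4,L/2)^N$. For $u\in\mathcal B$ put $z(u)=\lfloor e^u\rfloor+\frac12$, coordinatewise. Then $z(u)\in R$, and all its other reflections belong to $E$. Hence, for every certificate,

$$\sum_q\Pr\big(u\in\mathcal B,\ q(z(u))>0\big)\ge\tfrac34.\tag{23}$$

Given a nonzero member $q$ of degree at most $p$, we put

$$h(u)=\ln q^+(e^u).$$

This function is smooth and convex. Its gradient is a convex combination of exponents of $q$, so $\|\nabla h\|_1\le p$.

THEOREM 3. *Let $L\ge CN\ln^2N$ and $p\ge2$. For every integer $r$ with $2\le r\le N$,*

$$T(m,B,p)\ge\Big(\frac{NL}{r^C\,p\ln N}\Big)^r.\tag{24}$$

*In particular, $\ln T(m,B,p)\ge c(\rho/\ln N)^c-2$. These bounds hold for the linear 0-1 program of Lemma 1.*

*Proof.* Put $t=N\ell/p$. We may assume $t\ge2$, since otherwise (24) is trivial. The hypothesis on $L$ gives

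$$\ell\ge C_3N\ln(N\ell),\tag{25}$$

where $C_3$ can be made as large as we wish.

Subtracting a small constant from each member of a certificate, we may assume that all members are negative on $E$. Let $q$ be one of them. By (23), it suffices to prove

$$\Pr\big(u\in\mathcal B,\ q(z(u))>0\big)\le(r^C/t)^r.\tag{26}$$

For an $r$-element set $I$, let $\Pi_I(z)$ be the product of $q(\varepsilon z)$ over the $2^r$ sign changes of the coordinates in $I$. The event in (26) implies $\Pi_I(z(u))<0$ for every $I$. We first discard two exceptional events.

The first is that $u\in\mathcal B$ and $\Pi_I(z(u))<0\le\Pi_I(e^u)$. Pass from $z(u)$ to $e^u$ one coordinate at a time. At some step $i$ we meet a root of a nonzero univariate polynomial of degree at most $2^rp$, which is determined by the other coordinates of $u$. This root lies within $\frac12$ of $e^{u_i}$. The density of $e^{u_i}$ on $(B^{1/4},\infty)$ is at most $1/(2\ell B^{1/4})$. So the event has probability at most $2^rNp/(2\ell B^{1/4})$, which is at most $(2/t)^r$ by (25).

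The second is that the estimate of Lemma 5, with $n=N$ and $\theta=t^{-r}$, fails at $u$ for one of the $2^r$ reflections of $q$. The density of $u$ varies by a factor at most $e$ on a cube of side $1/N$, so this event has probability at most $e(2/t)^r$. Outside it, all these reflections satisfy

$$|q(\varepsilon e^u)|>(N+1)^pe^{h(u)-s/2},\qquad s=Cpr\ln(N\ell),\tag{27}$$

for a suitable absolute $C$. By (25), the numbers $s$ and $t$ satisfy (14).

Let $G_I$ be the set of $u$ for which $\Pi_I(e^u)<0$ and (27) holds. We verify (15). Fix $w$ and $Q$. If the projection of $\Delta(q)$ onto $\mathbb R^I$ has empty interior, then $G_I$ is empty by Lemma 4. Otherwise apply Lemma 2 to $h(\cdot,w)$ and the set $\{v\in Q\mid(v,w)\in G_I\}$. This gives points $v_j\in Q$ and covering sets $U_j$.

Let $q_j$ consist of the terms of $q(\cdot,e^w)$ with exponents in $K_j=K_I((v_j,w),s)$. There are at most $(N+1)^p$ terms in $q$. By (12), each omitted term has absolute value at most $e^{h-s/2}$ on $U_j$. Together with (27), this shows that every $v\in U_j$ with $(v,w)\in G_I$ belongs to $\Omega(q_j)$. By Theorem 2, $\operatorname{vol}\Omega(q_j)\le r^{Cr}\operatorname{vol}K_j$. Lemma 2 now gives (15) with $\Gamma=r^{Cr}$.

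By Lemma 3, some $I$ has $\Pr(u\in G_I)\le(r^C/t)^r$. Adding the two exceptional events proves (26), and hence (24).

For the second bound, take $r$ to be the integer part of $\min\{N,(NL/(ep\ln N))^{1/C}\}$, with $C$ as in (24). If $r\ge2$, then $\ln T\ge r$. Otherwise the bound is trivial. □

Theorems 1 and 3 give the following conclusion for data of polynomial length.

COROLLARY 1. *Let $N\to\infty$ with $CN\ln^2N\le L\le N^{O(1)}$ and $p\ge2$.*

(i) *$T(m,B,p)\le\exp((\ln N)^{O(1)})$ if and only if $p\ge NL/(\ln N)^{O(1)}$.*

(ii) *If $p=\lfloor N^{1-\epsilon}L\rfloor$ with $0<\epsilon\le1$ fixed, then for large $N$,*

$$\exp(N^{c\epsilon})\le T(m,B,p)\le\exp(N^{\epsilon+o(1)}).$$

For stable certificates no truncation is needed, and the lower bound becomes linear in $\rho$.

THEOREM 4. *Let $p\ge2$, $\kappa\ge CN$ and $L\ge C\ln N\ln\kappa$. Then*

$$\frac{c\rho}{\ln N\ln\kappa}-2\le\ln T_\kappa(m,B,p)\le C(1+\rho)\ln^2(NL).$$

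*Proof.* The upper bound is Theorem 1. For the lower bound, let $C_4$ be a large absolute constant, and put

$$s=\ln(15\kappa),\qquad r=\Big\lfloor\min\Big\{N,\frac{N\ell}{C_4sp}\Big\}\Big\rfloor,\qquad t=C_4rs.$$

We may assume $r\ge2$. The hypothesis on $L$ then gives (14), and also $p\le N\ell\le B^{1/4}$.

Let $q$ be a nonzero member of a $\kappa$-stable certificate, and let $G$ be the set of $u\in\mathcal B$ with $q(z(u))>q^+(z(u))/\kappa$. Let $\mu_u$ be the probability distribution that gives each exponent $\alpha$ the mass $|c_\alpha|e^{\alpha\cdot u-h(u)}$.

Fix $u\in G$, an $r$-element set $I$, and a nonzero $v\in\mathbb Z^I$. Write $z=z(u)$. We claim that under $\mu_{\ln z}$ no value of $\alpha_I\cdot v$ has probability greater than $1-1/\kappa$. Otherwise, retain only the terms of $q$ with that value. By (5) and the definition of $G$, the resulting polynomial is positive at $z$ and negative at all its other reflections in the coordinates $I$. As a polynomial in $z_I$, it has its exponents in a hyperplane. This contradicts Lemma 4(i).

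Splitting at a median, we find an integer $k$ such that the events $\alpha_I\cdot v\le k$ and $\alpha_I\cdot v\ge k+1$ both have probability at least $1/(2\kappa)$ under $\mu_{\ln z}$. Since $\|u-\ln z\|_\infty\le B^{-1/4}\le1/p$, both have probability at least $e^{-2}/(2\kappa)\ge e^{-s}$ under $\mu_u$. For either event $\mathcal A$, Jensen's inequality gives

$$h(u')-h(u)=\ln\mathbb E_{\mu_u}e^{\alpha\cdot(u'-u)}\ge-s+\mathbb E_{\mu_u}[\alpha\mid\mathcal A]\cdot(u'-u).$$

Thus both conditional means of $\alpha_I$ lie in $K_I(u,s)$. This body therefore has width at least one along every nonzero integer vector.

By (10), at every point of $G$ the set $U$ attached to $h(\cdot,w)$ has volume at most $(Crs)^r\operatorname{vol}K_I(u,s)$. Lemma 2 then yields (15), with $G_I=G$ and $\Gamma=(Crs)^r$. By Lemma 3,

$$\Pr(u\in G)\le(Crs/t)^r\le e^{-2r}.$$

By (6), the sets $G$ of the members cover $\mathcal B$. Hence $T_\kappa\ge\frac34e^{2r}\ge e^r$, which proves the lower bound. □

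## 7. Concluding Remarks

The degree needed for strong duality can be traded against the number of relaxations, but at a steep rate. Dividing the degree $NL\ln N$ by $r\le N$ costs at most $(NL)^{O(r)}$ relaxations. For $L\ge CN\ln^2N$, a cost exponential in a power of $r/\ln^2N$ is unavoidable for every polynomial Lagrangian. For stable certificates the logarithm of the cost is determined up to logarithmic factors.

Two gaps remain. We have not shown that the exponent $c$ in Theorem 3 can be taken equal to one without the stability assumption. We also do not know whether that theorem holds when $L$ is much smaller than $N$. The cost of solving the individual relaxations has not been addressed.

Finally, Li and Sun (2006) asked whether the gap of (3) is monotone in $p$ for several constraints. It is nonincreasing. By linear programming duality, the dual value is the minimum of $\mathbb Ef$ over distributions on $X$ with $(\mathbb Eg_i^p)^{1/p}\le b_i$ for all $i$, and power means are nondecreasing in $p$. The decrease need not be strict. If $(f,g_1,g_2)$ takes the values $(0,1,3)$, $(0,3,1)$ and $(1,1,1)$, and $b=(2.5,2.5)$, the gap equals one for all $0<p\le3$.
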